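# A short proof of Veselý's formula for the distance between subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veselý expressed the distance between the subdifferentials of two continuous convex functions, defined on open convex subsets of a real normed space, by means of difference quotients. We derive his formula, together with the attainment of the distance, from a first-order expansion and a single Hahn-Banach extension of the zero functional. The proof needs no weak\* topology, separation theorem or subdifferential sum rule, and it has no case distinctions. His corollaries and his Lipschitz criterion for barrelled normed spaces are recovered as well.

**Keywords:** convex function, subdifferential, directional derivative, Hahn-Banach theorem

**Classification:** Primary 26B25, 52A41; Secondary 46A22, 46A08

Throughout, $X\neq\{0\}$ is a real normed space, not necessarily complete. For a continuous convex function $f$ on an open convex set $U\subset X$ and a point $x\in U$, write

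$$\partial f(x)=\{x^*\in X^*\mid \langle u-x,x^*\rangle\le f(u)-f(x)\text{ for all }u\in U\},$$

$$f'_+(x,v)=\lim_{t\to0+}\frac{f(x+tv)-f(x)}{t}\qquad(v\in X).$$

We recall how these notions are related (cf. [4]). The quotient above is nondecreasing in $t\ne0$, so the limit exists and is finite, and $f'_+(x,v)\le f(x+v)-f(x)$ whenever $x+v\in U$. The function $f'_+(x,\cdot)$ is positively homogeneous and convex, that is, sublinear. By the continuity of $f$ it is bounded above near $0$, hence on the unit ball. It follows that, for any linear functional $x^*$ on $X$,

$$x^*\in\partial f(x)\iff\langle v,x^*\rangle\le f'_+(x,v)\ \text{ for all }v\in X,\tag{1}$$

the continuity of $x^*$ being implied by the right-hand side.

Apart from these elementary facts we use only the algebraic Hahn-Banach theorem: *if $P$ is a real-valued sublinear function on a real vector space, then a linear functional which is defined on a subspace and is at most $P$ there has a linear extension which is at most $P$ everywhere.*

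Our purpose is to simplify the proof of Veselý's formula [6, Theorem 2] for

$$\operatorname{dist}\big(\partial f(x),\partial g(y)\big)=\inf\{\|x^*-y^*\|\mid x^*\in\partial f(x),\ y^*\in\partial g(y)\}.$$

The formula is Theorem 1 below. The proof in [6], the only published one that we know, starts with a one-dimensional theorem proved in three cases. It then uses duality three times: it extends subgradients from a line, separates a weak\*-closed convex set from a dual ball, and applies the Moreau-Rockafellar sum rule. The first two of these steps could be replaced by the known identity between $\operatorname{dist}(0,\partial f(x))$ and the slope of $f$ at $x$ (see [3, proof of Theorem 4], where it is quoted from Thibault and Zagrodny), or by a sandwich theorem of Simons (see [5, Appendix B]). That route still rests on one duality theorem for a single function and on another for the sum.

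Here all three steps are replaced by one extension of the zero functional from a subspace of $X^3$, which produces a nearest pair of subgradients directly. The three one-dimensional cases are replaced by the identity (2). Two ideas are borrowed. The reflected sum $f(x+h)+g(y-h)$ comes from [6]. Extension from the diagonal of a product is a classical way of splitting a functional dominated by a sum of sublinear functions; for such "sum theorems", associated with H. König, see [2]. None of the results just mentioned is assumed below.

We first compute a lower limit on the real line.

**Lemma 1.** *Suppose that a real function $\varphi$, defined near $0\in\mathbf R$, has finite one-sided derivatives $a=\varphi'_-(0)\le b=\varphi'_+(0)$. Then*

$$\liminf_{\substack{s\to0+\\t\to0+}}\left|\frac{\varphi(t)-\varphi(-s)}{t+s}\right|=\min_{k\in[a,b]}|k|.$$

**Proof:** Since $\varphi(t)=\varphi(0)+tb+o(t)$ and $\varphi(-s)=\varphi(0)-sa+o(s)$, we have

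$$\frac{\varphi(t)-\varphi(-s)}{t+s}=\frac{tb+sa}{t+s}+o(1)\qquad(s,t\to0+).\tag{2}$$

On each square $0<s,t<\delta$ the weight $t/(t+s)$ takes every value in $(0,1)$. Hence the infimum of $|tb+sa|/(t+s)$ over the square equals $\min_{k\in[a,b]}|k|$, whatever $\delta>0$ is. $\square$

**Theorem 1** (Veselý). *Suppose that $f$ and $g$ are continuous convex functions on open convex sets $U\subset X$ and $V\subset X$ respectively, and that $x\in U$, $y\in V$. Then*

$$\operatorname{dist}\big(\partial f(x),\partial g(y)\big)=\sup_{\|v\|=1}\liminf_{\substack{s\to0+\\t\to0+}}\left|\frac{f(x+tv)-f(x-sv)}{t+s}-\frac{g(y+sv)-g(y-tv)}{s+t}\right|,\tag{3}$$

*and the distance is attained.*

**Proof:** Denote the right-hand side of (3) by $r$, and put

$$p(v)=f'_+(x,v)+g'_+(y,-v).$$

The convex function $\varphi(t)=f(x+tv)+g(y-tv)$ has $\varphi'_-(0)=-p(-v)$ and $\varphi'_+(0)=p(v)$, and the expression between the bars in (3) is $(\varphi(t)-\varphi(-s))/(t+s)$. So Lemma 1 gives

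$$r=\sup_{\|v\|=1}\ \min\big\{|k|\ \big|\ -p(-v)\le k\le p(v)\big\}.\tag{4}$$

In particular $0\le r<\infty$, because $p$ is bounded above on the unit ball.

(a) *All $x^*\in\partial f(x)$ and $y^*\in\partial g(y)$ satisfy $\|x^*-y^*\|\ge r$.* By (1), $x^*-y^*\le p$ on $X$. Evaluating at $v$ and at $-v$, we see that $k=\langle v,x^*-y^*\rangle$ is admissible in (4). Thus $r\le\|x^*-y^*\|$.

(b) *Some $x^*\in\partial f(x)$ and $y^*\in\partial g(y)$ satisfy $\|x^*-y^*\|\le r$.* By (4), $p(v)\ge-r$ for every unit vector $v$, so $p(v)+r\|v\|\ge0$ for all $v\in X$. This says that the sublinear function

$$P(u,w,z)=f'_+(x,u)+g'_+(y,w)+r\|z\|$$

on $X^3$ is nonnegative on the subspace $D=\{(v,-v,v)\mid v\in X\}$. By the Hahn-Banach theorem, the zero functional on $D$ extends to a linear functional on $X^3$ dominated by $P$. Write this extension as

$$(u,w,z)\mapsto\langle u,x^*\rangle+\langle w,y^*\rangle+\langle z,z^*\rangle,$$

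where $x^*,y^*,z^*$ are linear functionals on $X$. Setting two of the three variables equal to zero and using (1), we get

$$x^*\in\partial f(x),\qquad y^*\in\partial g(y),\qquad\|z^*\|\le r.$$

The extension vanishes on $D$, so $x^*-y^*+z^*=0$. Therefore $\|x^*-y^*\|=\|z^*\|\le r$. $\square$

Corollaries 1–3 of [6] are contained in the next two statements.

**Corollary 1.** *In the setting of Theorem 1, the sets $\partial f(x)$ and $\partial g(y)$ meet exactly when the lower limit in (3) is zero for every $v\in X$.*

**Proof:** The distance is attained, so it is zero exactly when the sets meet. The lower limit is positively homogeneous in $v$, as one sees by rescaling $s$ and $t$. $\square$

**Corollary 2.** *For $f$ and $x$ as in Theorem 1 and any $x^*\in X^*$,*

$$\operatorname{dist}\big(\partial f(x),x^*\big)=\sup_{\|v\|=1}\liminf_{\substack{s\to0+\\t\to0+}}\left|\frac{f(x+tv)-f(x-sv)}{t+s}-\langle v,x^*\rangle\right|.$$

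*Moreover, $x^*\in\partial f(x)$ exactly when this lower limit is zero for every $v\in X$.*

**Proof:** This is the case $g=x^*$ of Theorem 1 and Corollary 1. $\square$

We close with the application given in [6, Theorem 3]. It was obtained there from a boundedness principle for monotone operators. One can use instead the standard barrel argument for pointwise bounded families of convex functions (see [1] for results of this type). Recall that $X$ is *barrelled* if each closed, convex, symmetric and absorbing subset of $X$ is a neighborhood of $0$.

**Theorem 2** (Veselý). *Suppose that $X$ is barrelled, that $\mathcal F$ is a nonempty family of continuous convex functions on an open convex set $U\subset X$, and that*

$$M(u)=\sup_{f\in\mathcal F}\ \sup_{\|v\|=1}\ \liminf_{\substack{s\to0+\\t\to0+}}\left|\frac{f(u+tv)-f(u-sv)}{t+s}\right|$$

*is finite for each $u\in U$. Then every point of $U$ has a neighborhood on which the members of $\mathcal F$ have a common Lipschitz constant.*

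**Proof:** After translating and subtracting constants, we may assume that the point is $0$ and that $f(0)=0$ for all $f\in\mathcal F$. By Theorem 1 with $g=0$, each $\partial f(u)$ contains a functional of norm at most $M(u)$. Hence $f(u)\le M(u)\|u\|$.

Take a closed ball $B\subset U$ centered at $0$. The set

$$C=\{u\in B\mid f(u)\le1\text{ and }f(-u)\le1\text{ for all }f\in\mathcal F\}$$

is closed, convex and symmetric. It is absorbing, because $f(\pm tu)\le tM(\pm u)\|u\|$ for $u\in B$ and $0\le t\le1$. So $C$ contains a ball $\{\|u\|\le2\delta\}$ with $\delta>0$. On this ball $|f|\le1$ for all $f\in\mathcal F$, since $f(u)\ge-f(-u)$.

For distinct $y,z$ of norm at most $\delta$, put $w=y+\delta(y-z)/\|y-z\|$. Then $\|w\|\le2\delta$, and convexity along the line through $z,y,w$ gives

$$\frac{f(y)-f(z)}{\|y-z\|}\le\frac{f(w)-f(y)}{\delta}\le\frac2\delta\qquad(f\in\mathcal F).$$

Interchanging $y$ and $z$ completes the proof. $\square$
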